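# Strong Nominal Term Algebras: Three Maximal Order Criteria and a $\Pi^0_2$ Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caires-Santos, Fernández and Nantes-Sobrinho interpret fixed-point constraints in strong nominal sets. They propose a condition on the order of variables in first-order axioms, intended to ensure that the ground term algebra is strong. We show that this condition is insufficient when it is read so as to admit idempotency, as in their examples, and we determine how far conditions of this kind can go. We consider all criteria that inspect only the first and last occurrences of variables in each axiom, and that accept axioms listing the same variables once each in the same order. Exactly three are maximal among those that guarantee a strong ground algebra. If such a criterion is contained in none of the three, then deciding whether a finite theory it accepts has a strong ground algebra is $\Pi^0_1$-complete when no accepted axiom erases a variable, and $\Pi^0_2$-complete otherwise. The proposed condition falls in the last case, so no recursively enumerable test identifies exactly the finite theories for which it works.

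## 1 Introduction

Nominal algebra [6] extends equational logic to languages with binders. Caires-Santos, Fernández and Nantes-Sobrinho [2] study a version based on fixed-point constraints $\pi\curlywedge t$, which say that a permutation $\pi$ of names leaves $t$ unchanged. Their calculus is unsound for general nominal sets. It is sound for *strong* nominal sets [12], in which a permutation fixing an element must fix every name in its support.

The intended model in unification is the algebra of ground terms modulo a theory, so one needs to know when this algebra is strong. Commutativity is the basic obstruction, since swapping $a$ and $b$ fixes $a+b$. Section 4.1 of [2] sets out to characterise the good theories by means of *strong axioms*: first-order axioms whose two sides order their variables compatibly. Associativity, idempotency and projections are given as examples. The final theorem of that section states that strong axioms always yield a strong ground algebra.

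This paper determines the limits of that approach. We work throughout with first-order axioms, applied to ground terms that may contain binders. An *order criterion* accepts or rejects an axiom by looking only at the first and last occurrences of variables on each side. It must accept the *neutral* axioms, whose sides list the same variables once each in the same order. A criterion is *safe* if every theory built from accepted axioms has a strong ground algebra. We prove the following.

1. **A counter-example.** Strong axioms, read so as to include idempotency, can derive commutativity (Section 3.2).
2. **A classification.** There are exactly three maximal safe order criteria (Theorem 4.4). Two forbid erasing variables and preserve the order of first, respectively last, occurrences. The third allows erasing but requires linear sides with compatible orders. Each of the first two accepts a distributive law, although distributivity is excluded in [2].
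3. **A trichotomy.** For every unsafe order criterion, deciding whether an accepted finite theory has a strong ground algebra is $\Pi^0_1$-complete if the criterion forbids erasing, and $\Pi^0_2$-complete otherwise (Theorem 5.5).
4. **A lower bound for strong axioms.** The problem is $\Pi^0_2$-complete even when all axioms are neutral except two fixed ones, which have the variable patterns of idempotency and left projection (Corollary 6.2).

The classification also covers every criterion that inspects the whole sequence of variable occurrences, provided it accepts some axiom that changes the number of occurrences of a variable.

The closest earlier lower bound is due to Bojańczyk, Szawiel and Zawadowski [1]. They consider axioms with the same variables on both sides, each occurring once. For such theories they prove that *rigidity* [11], the absence of symmetric linear terms, is undecidable. Their problem lies in $\Pi^0_1$. We borrow their idea of making a symmetry conditional on a word problem. We extend undecidability to every unsafe criterion and show that erasing can raise the degree to $\Pi^0_2$. Neutral axioms are the strongly regular equations of Carboni and Johnstone [5], and symmetric words in groups go back to Płonka [8]. Later work on fixed-point constraints [3, 4] changes the calculus so that strong carriers are no longer required.

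**Organisation.** Section 2 develops tools for free algebras. Section 3 introduces criteria and the counter-example. Section 4 proves the classification, and Section 5 the lower bounds. Section 6 applies the results to strong axioms, and Section 7 concludes.

## 2 Preliminaries

**Syntax.** Let $\mathbb A=\{a,b,c,\dots\}$ be a countably infinite set of atoms, and let $X,Y,Z,\dots$ be variables. Distinct letters denote distinct atoms. The ground nominal terms over a finite signature $\Sigma$ are given by
$$g::=a\mid [a]g\mid \mathtt f(g_1,\dots,g_n).$$

**Theories.** A *theory* $\mathsf T$ is a set of axioms $s=t$ whose sides are built from term-formers and variables only. It is *trivial* if it proves $X=Y$. Unless qualified, a *model* is an ordinary non-empty algebra satisfying the axioms.

The ground algebra $\overline{\mathbb F}(\mathsf T,\Sigma)$ of [2] is the quotient of the ground nominal terms by the congruence generated by $\alpha$-equivalence and the instances of the axioms. We write $F_{\mathsf T}(Z)$ for the ordinary free model on a set $Z$. Thus $F_{\mathsf T}(\mathbb A)$ consists of the classes $[g]$ of ground terms without abstractions.

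### 2.1 Nominal Sets

We follow [7]. A nominal set carries an action of the finite permutations of $\mathbb A$, and each element $x$ has a least finite support $\mathrm{supp}(x)$. Equivariant maps do not increase supports. A nominal set is *strong* if $\pi\cdot x=x$ implies that $\pi$ fixes $\mathrm{supp}(x)$ pointwise.

Finite products and disjoint unions of strong nominal sets are strong. So is any nominal set with an equivariant injection into a strong one.

If $Y$ is strong, then so is the set $[\mathbb A]Y$ of name abstractions. Indeed, if $\pi$ fixes an abstraction, write it as $\langle a\rangle y$ with $\pi(a)=a$. Then $\pi\cdot y=y$, and $\mathrm{supp}(\langle a\rangle y)\subseteq\mathrm{supp}(y)$.

### 2.2 Asymmetric Theories

We keep the phrase *strong axiom* for the syntactic notion of [2], and give the semantic property its own name.

**Definition 2.1.** A theory $\mathsf T$ is *asymmetric* if $F_{\mathsf T}(\mathbb A)$ is a strong nominal set.

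**Lemma 2.2.** If $\mathsf T$ is asymmetric and $Z$ is a countably infinite strong nominal set, then $F_{\mathsf T}(Z)$ is strong.

*Proof.* Let $x\in F_{\mathsf T}(Z)$. Using a bijection $Z\cong\mathbb A$, we find a finite $E\subseteq Z$ such that a finite permutation of $Z$ fixes $x$ iff it fixes $E$ pointwise. The same holds for every permutation of $Z$, since it agrees with a finite one on $E$ and on the generators in a term for $x$. Hence a permutation of atoms fixes $x$ iff it fixes every $z\in E$. This happens iff it fixes $\bigcup_{z\in E}\mathrm{supp}(z)$ pointwise. ∎

For a finite set $\Delta$ of new term-formers, let $\mathsf T^\Delta$ denote $\mathsf T$ regarded as a theory over $\Sigma\cup\Delta$.

**Lemma 2.3.**

1. Let $\mathsf T$ be non-trivial and asymmetric. Then $\mathsf T^\Delta$ is asymmetric. As a model of $\mathsf T$, the algebra $F_{\mathsf T^\Delta}(\mathbb A)$ is freely generated by the atoms and the elements $\mathtt f(\vec x)$ with $\mathtt f\in\Delta$. These generators are pairwise distinct.
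2. A theory $\mathsf T$ is asymmetric iff $\overline{\mathbb F}(\mathsf T,\Sigma)$ is strong.

*Proof.* If $\mathsf T$ is trivial, both algebras in (2) are singletons. Suppose $\mathsf T$ is non-trivial and asymmetric.

For (1), put $H(Y)=\bigsqcup_{\mathtt f\in\Delta}Y^{\mathrm{arity}(\mathtt f)}$ and $F=F_{\mathsf T^\Delta}(\mathbb A)$. For (2), put $H(Y)=[\mathbb A]Y$ and $F=\overline{\mathbb F}(\mathsf T,\Sigma)$. Both $H$ and $F_{\mathsf T}$ preserve injections between non-empty sets and unions of chains. So
$$Z_0=\mathbb A,\qquad Z_{n+1}=\mathbb A\sqcup H(F_{\mathsf T}(Z_n))$$
is an increasing chain, whose union satisfies $Z=\mathbb A\sqcup H(F_{\mathsf T}(Z))$. By Lemma 2.2 and induction, every $Z_n$ is strong. Therefore $Z$ and $B=F_{\mathsf T}(Z)$ are strong.

Interpret the new term-formers, or abstraction, by the inclusion $H(B)\subseteq Z$. Evaluation of terms gives an equivariant map $F\to B$. In the other direction, recursion on $n$ gives compatible equivariant homomorphisms $F_{\mathsf T}(Z_n)\to F$. They fix atoms and send each formal application or abstraction to the actual one. The two maps are mutually inverse, by induction on terms and on $n$. This proves (1) and the forward implication of (2).

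For the converse, interpret every abstraction as $\star$ in $F_{\mathsf T}(\mathbb A\sqcup\{\star\})$. The composite
$$F_{\mathsf T}(\mathbb A)\to\overline{\mathbb F}(\mathsf T,\Sigma)\to F_{\mathsf T}(\mathbb A\sqcup\{\star\})$$
is injective. Hence the first map is an equivariant injection. ∎

By (2), we may ignore binders from now on. The next lemma gives two ways to refute asymmetry.

**Lemma 2.4.** A theory $\mathsf T$ is not asymmetric in either of the following cases.

1. $\mathsf T$ proves $w(X,Y)=w(Y,X)$ for a term $w$ in $X,Y$ that is non-constant in some model.
2. $\mathsf T$ proves the axioms of a non-asymmetric theory $\mathsf U$ over a subsignature, and every model of $\mathsf U$ expands to a model of $\mathsf T$.

*Proof.* (1) The swapping $(a\ b)$ fixes $[w(a,b)]$. Asymmetry would make its support empty. Then $[w(a,b)]=[w(c,d)]$, so $w$ would be constant in every model.

(2) Expanding $F_{\mathsf U}(\mathbb A)$ to a model of $\mathsf T$ gives a left inverse of the equivariant map $F_{\mathsf U}(\mathbb A)\to F_{\mathsf T}(\mathbb A)$. That map is therefore injective. ∎

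To establish asymmetry, we will define the new operations of a theory by cases.

**Lemma 2.5.** Let $\mathsf G$ be a non-trivial asymmetric theory over $\Sigma$, and let $\mathsf T\supseteq\mathsf G$ be a theory over $\Sigma\cup\Delta$. Put $B=F_{\mathsf G^\Delta}(\mathbb A)$. Suppose each $\mathtt f\in\Delta$ is assigned an equivariant operation $\hat{\mathtt f}$ on $B$ such that:

1. $\hat{\mathtt f}(\vec x)$ and $\mathtt f(\vec x)$ are always equal modulo $\mathsf T$;
2. $B$, with its $\Sigma$-operations and the operations $\hat{\mathtt f}$, is a model of $\mathsf T$.

Then $\mathsf T$ is asymmetric.

*Proof.* By (2), evaluation gives an equivariant map $F_{\mathsf T}(\mathbb A)\to B$. By (1), the quotient map $B\to F_{\mathsf T}(\mathbb A)$ is a left inverse of it. Finally, $B$ is strong by Lemma 2.3. ∎

When we do not specify $\hat{\mathtt f}$, it is $\mathtt f$ itself.

## 3 Criteria

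### 3.1 Shapes of Axioms

The *frontier* of a term is the word formed by its variable occurrences, from left to right. For a ground term without abstractions, we list the atom occurrences instead.

The *shape* of an axiom is the pair $(u,v)$ of its frontiers, up to renaming variables and exchanging sides. A shape is:

- *regular* if $u$ and $v$ contain the same variables, and *erasing* otherwise;
- *linear* if neither word repeats a variable;
- *balanced* if each variable occurs equally often in $u$ and $v$;
- *neutral* if it is linear and $u=v$.

We use the same adjectives for axioms. A theory or set of shapes is regular if all its members are.

**Definition 3.1 (Criterion).** A *criterion* is a set $S$ of shapes containing all neutral shapes. An *$S$-theory* is a theory whose axioms have shapes in $S$. The criterion is *safe* if every $S$-theory is asymmetric.

We call $S$ an *order criterion* if membership of $(u,v)$ depends only on the two words obtained by keeping, on each side, just the first and last occurrence of each variable.

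**Definition 3.2.** We single out three order criteria.

- $\mathsf{First}$ consists of the regular shapes whose sides have the same order of first occurrences.
- $\mathsf{Last}$ consists of the regular shapes whose sides have the same order of last occurrences.
- $\mathsf{Lin}$ consists of the linear shapes whose common variables appear in the same order on both sides.

They are pairwise incomparable, as the respective shapes $(XYX,XY)$, $(XYX,YX)$ and $(XY,X)$ show.

Let $\mathsf{Mon}$ be the theory of monoids, with unit $1$ and product written by juxtaposition. Its axioms are neutral. Reading words as products, put
$$\mathsf{Mon}(S)=\mathsf{Mon}\cup\{u=v\mid (u,v)\in S\}.$$
For a criterion $S$ this is an $S$-theory. We call $S$ *degenerate* if $\mathsf{Mon}(S)$ is trivial.

We will use two facts about a regular theory. First, it has the model $\{0,1\}$ in which every term-former is a conjunction. Second, $\mathrm{supp}([g])$ is the set of all atoms in $g$, because this set is an equivariant invariant of the class.

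### 3.2 Counter-Example: Strong Axioms Derive Commutativity

Following [2], write $X<_tY$ if some occurrence of $X$ in $t$ precedes some occurrence of $Y$. A term is *well-ordered* if no two distinct variables satisfy both $X<_tY$ and $Y<_tX$. An axiom $s=t$ is *strong* if both sides are well-ordered and no two distinct variables satisfy $X<_sY$ and $Y<_tX$. This is an order criterion.

**Claim 3.3.** There is a finite theory of strong axioms whose ground algebra is not strong.

*Proof.* Take $\mathsf{Mon}\cup\{XX=1\}$. Its axioms are strong, and the familiar calculation for groups of exponent two gives
$$XY=X(XY)(XY)Y=(XX)YX(YY)=YX.$$
The product is non-constant in $\mathbb Z/2\mathbb Z$. Apply Lemmas 2.4(1) and 2.3(2). ∎

The argument in [2, §4.1] uses the claim that instances of strong axioms preserve the order of atoms. The instance $(ab)(ab)$ of $XX$ contains $b$ before $a$, and erasing the other two occurrences exposes this reversal. The soundness theorem of [2] for strong models is unaffected.

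**Remark 3.4.** The counter-example needs only shapes of axioms that [2] explicitly lists as strong. Replace $XX=1$ by
$$\mathtt e(1)=1,\qquad \mathtt e(XY)=\mathtt e(X),\qquad XX=\mathtt e(X).$$
The last two axioms have the shapes of left projection and idempotency.

One could instead read "well-ordered" as also forbidding $X<_tX$. The strong axioms would then be those with shapes in $\mathsf{Lin}$, and the statement in [2] would follow from Theorem 4.1 below. That reading excludes their example of idempotency.

## 4 Recovering Strong Support: Safe Criteria

### 4.1 Three Safe Criteria

**Theorem 4.1.** The criteria $\mathsf{First}$, $\mathsf{Last}$ and $\mathsf{Lin}$ are safe.

*Proof.* Applying an axiom with shape in $\mathsf{First}$, in any context and under any substitution, preserves the list of atoms in order of first occurrence. A permutation fixing $[g]$ fixes this list, and hence every atom of $g$. The argument for $\mathsf{Last}$ is symmetric.

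Now let $\mathsf T$ be a $\mathsf{Lin}$-theory. Suppose $g=g_0,g_1,\dots,g_k=\pi\cdot g$ is a derivation using one axiom at each step. Write $g=t(a_1,\dots,a_n)$, where $t$ has frontier $X_1\cdots X_n$ with distinct variables. The atoms $a_i$ need not be distinct.

We construct linear terms $t_0=t,t_1,\dots,t_k$ and a substitution $\theta$ of atoms for variables such that:

- $\theta(X_i)=a_i$ and $t_j\theta=g_j$;
- $\mathsf T\vdash t=t_j$;
- those $X_i$ that occur in $t_j$ appear in increasing order of their indices.

Suppose the step from $g_j$ replaces an instance of $l$ by an instance of $r$. Since $l$ is linear, it also matches $t_j$ at the same position. Perform the replacement there, using a new variable for each newly created atom occurrence and extending $\theta$ accordingly. The result is linear because $r$ is linear. The surviving variables keep their order because the shape is in $\mathsf{Lin}$.

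At the end, $t_k=t(Y_1,\dots,Y_n)$ for distinct variables $Y_i$ with $\theta(Y_i)=\pi(a_i)$. Say that a term *depends* on a variable if replacing that variable by a new one changes its class modulo $\mathsf T$. Let $E$ be the set of indices $i$ such that $t$ depends on $X_i$. Provably equal terms depend on the same variables, so
$$\{X_i\mid i\in E\}=\{Y_i\mid i\in E\}.$$
The ordering condition now forces $Y_i=X_i$ for $i\in E$. Thus $\pi(a_i)=a_i$ for $i\in E$.

Arguments outside $E$ can be changed without changing the class. Hence $\{a_i\mid i\in E\}$ supports $[g]$, and $\pi$ fixes $\mathrm{supp}([g])$ pointwise. ∎

### 4.2 Maximality

For regular criteria, it suffices to test one theory.

**Lemma 4.2.** A regular criterion $S$ is safe iff $\mathsf{Mon}(S)$ is asymmetric.

*Proof.* Necessity is immediate. Conversely, let $\mathsf T$ be an $S$-theory. Taking frontiers defines an equivariant map $F_{\mathsf T}(\mathbb A)\to F_{\mathsf{Mon}(S)}(\mathbb A)$. This map preserves supports, since both theories are regular. A permutation fixing an element fixes its image, and therefore fixes their common support pointwise. ∎

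For degenerate criteria, we construct an asymmetric theory that can both erase and reverse. We will reuse it in Section 5. By a *monoid with involution* we mean a monoid satisfying $\mathtt i(\mathtt i(X))=X$, $\mathtt i(1)=1$ and $\mathtt i(XY)=\mathtt i(Y)\mathtt i(X)$.

**Lemma 4.3.** Let $S$ be a degenerate criterion with $S\not\subseteq\mathsf{Lin}$. There is a finite $S$-theory $\mathsf G_S$, over the monoid signature and unary symbols $\mathtt i,\mathtt e$, equivalent to $\mathtt e(X)=1$ together with either

- the theory of groups with inverse $\mathtt i$, or
- the theory of monoids with involution $\mathtt i$.

In both cases $\mathsf G_S$ is non-trivial and asymmetric, and it proves
$$\mathtt i(\mathtt i(X))=X,\qquad \mathtt i(X\,\mathtt i(Y))=Y\,\mathtt i(X).\tag{1}$$

*Proof.* Choose a finite $S_0\subseteq S$ such that $\mathsf{Mon}(S_0)$ is trivial. Start with $\mathsf{Mon}$ and the axioms
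$$\mathtt e(XY)=\mathtt e(X)\mathtt e(Y),\qquad \mathtt e(1)=1,\qquad \mathtt e(u)=\mathtt e(v)\quad\text{for }(u,v)\in S_0.$$
They say that $\mathtt e$ is an endomorphism whose image satisfies $\mathsf{Mon}(S_0)$. Over $\mathsf{Mon}$, they are therefore equivalent to $\mathtt e(X)=1$.

Now choose $(u,v)\in S\setminus\mathsf{Lin}$. There are two cases.

- *A variable is repeated.* Say $u=u_0Xu_1Xu_2$. Add the axiom
$$\mathtt e(u_0)\,X\,\mathtt e(u_1)\,\mathtt i(X)\,\mathtt e(u_2)=\mathtt e(v).$$
It has shape $(u,v)$ and amounts to $X\,\mathtt i(X)=1$. A monoid in which every element has a right inverse is a group.

- *The shape is linear and reverses two variables.* Say $u=u_0Xu_1Yu_2$ and $v=v_0Yv_1Xv_2$. Add the neutral axioms $\mathtt i(\mathtt i(X))=X$ and $\mathtt i(1)=1$, together with
$$\mathtt i\big(\mathtt e(u_0)\,X\,\mathtt e(u_1)\,Y\,\mathtt e(u_2)\big)=\mathtt e(v_0)\,\mathtt i(Y)\,\mathtt e(v_1)\,\mathtt i(X)\,\mathtt e(v_2).$$
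This has shape $(u,v)$ and amounts to $\mathtt i(XY)=\mathtt i(Y)\mathtt i(X)$.

The free algebra consists of the reduced words, respectively all words, over two copies of $\mathbb A$. Both nominal sets are strong, and both algebras satisfy (1). ∎

**Theorem 4.4 (Classification).** Let $S$ be an order criterion, or any criterion containing an unbalanced shape. Then $S$ is safe iff it is contained in $\mathsf{First}$, $\mathsf{Last}$ or $\mathsf{Lin}$.

*Proof.* Sufficiency is Theorem 4.1. Suppose $S$ is contained in none of the three. In each case below, we find an $S$-theory to which Lemma 2.4(1) applies.

*Case 1: $S$ is degenerate.* Add the neutral axiom $\mathtt i(X)=X$ to $\mathsf G_S$. By (1), the resulting theory proves $XY=YX$. It has $\mathbb Z/2\mathbb Z$ as a model, with $\mathtt e$ constantly equal to the unit.

*Case 2: $S$ contains an erasing shape but is not degenerate.* In that shape, set every variable except an erased one to $1$. This shows that $\mathsf{Mon}(S)$ proves $X^n=1$ for some $n\geq1$. Take the least such $n$. Then $n\geq2$, and all models are groups. Write $X^{-1}$ for $X^{n-1}$ and put
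$$w(X,Y)=\begin{cases}(X^{-1}Y)^{n/2}&\text{if $n$ is even},\\ X(X^{-1}Y)^{(n+1)/2}&\text{if $n$ is odd}.\end{cases}$$
The second word is the classical midpoint operation in groups of odd exponent.

Let $z=X^{-1}Y$. For even $n$ we have $w(Y,X)=z^{-n/2}=z^{n/2}$. For odd $n$ we have
$$w(Y,X)=Xz\,z^{-(n+1)/2}=Xz^{(n+1)/2}.$$
Thus $w(X,Y)=w(Y,X)$. If $w$ were constant in every model, then $\mathsf{Mon}(S)$ would prove $Y^{\lceil n/2\rceil}=w(1,Y)=w(1,1)=1$. This contradicts the minimality of $n$.

*Case 3: $S$ is regular and contains an unbalanced shape.* Setting all but one variable to $1$ shows that $\mathsf{Mon}(S)$ proves $X^p=X^q$ for some $1\leq p<q$. Hence it proves $X^mX^m=X^m$ for some $m\geq1$. Work modulo $\mathsf{Mon}(S)$ and put
$$x=X^m,\qquad y=Y^m,\qquad w=(xy)^m,\qquad w'=(yx)^m.$$
All four elements are idempotent.

Since $S\not\subseteq\mathsf{First}$, some shape reverses the first occurrences of two variables. Substitute $x,y$ for these variables and $1$ for the others. We obtain an element $z$ with two expressions as a product of $x$'s and $y$'s, one beginning with $x$ and one with $y$. Therefore $xz=yz=z$.

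By idempotence, the expression beginning with $x$ may be taken to alternate. It is then a prefix of $(xy)^{km}=w$ for some $k$. Hence $xw=yw=w$. Exchanging $X$ and $Y$ gives $xw'=yw'=w'$, and so $ww'=w'$.

Likewise, $S\not\subseteq\mathsf{Last}$ gives an alternating product $z'$ ending in $y$ with $z'x=z'y=z'$. It is a suffix of some $(xy)^{km}$. Hence $wx=wy=w$, and so $ww'=w$.

Thus $w=w'$. The term $w$ is non-constant in the model $\{0,1\}$.

*Case 4: all shapes in $S$ are balanced.* By hypothesis, $S$ is then an order criterion. If a shape in $S$ repeated a variable, inserting a further occurrence between its first and last ones would give an unbalanced shape in $S$. So all shapes are linear. Since $S\not\subseteq\mathsf{Lin}$, one of them reverses two variables. Setting the others to $1$ shows that $\mathsf{Mon}(S)$ proves $XY=YX$. The product is non-constant in $\{0,1\}$. ∎

## 5 Lower Bounds: Unsafe Criteria

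One might try to keep an unsafe criterion and test each accepted theory separately. Let $\mathrm{Asym}(S)$ be the problem of deciding whether a given finite $S$-theory is asymmetric. The input is promised to be an $S$-theory, so membership in $S$ need not be decidable.

We use two classical results. Equality of two words in a given finitely presented semigroup is $\Sigma^0_1$-complete [9]. Whether a given Turing machine halts on every input is $\Pi^0_2$-complete [10]. All reductions are many-one.

**Lemma 5.1.** Asymmetry of finite theories is in $\Pi^0_2$. For finite regular theories it is in $\Pi^0_1$.

*Proof.* Asymmetry says that for all $g$, $\pi$ and $a$ with $\pi(a)\neq a$,
$$[\pi\cdot g]=[g]\ \Longrightarrow\ [(a\ c)\cdot g]=[g],$$
where $c\neq a$ is an atom not occurring in $g$. Both equalities are recursively enumerable, so the condition is $\Pi^0_2$. For a regular theory, it says that $[\pi\cdot g]\neq[g]$ whenever $\pi$ moves an atom of $g$. This is $\Pi^0_1$. ∎

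**Encoding semigroups.** Let $\langle\Gamma\mid R\rangle$ be a finite semigroup presentation, and let $\equiv$ be the induced congruence on $\Gamma^*$. Regard letters as new unary term-formers. A relation $p=q$ becomes the neutral axiom $p(X)=q(X)$.

In the setting of Lemma 2.5, suppose $\Gamma\subseteq\Delta$. Every element of $B$ is uniquely of the form $w(y)$, where $w\in\Gamma^*$ and $y$ is not of the form $\gamma(x)$ with $\gamma\in\Gamma$. Uniqueness follows from Lemma 2.3(1). Existence holds because removing an outer letter lowers the stage at which the element appears in the proof of that lemma.

Choose a representative $\rho(w)$ for the $\equiv$-class of each word $w$, and define
$$\hat\gamma(w(y))=\rho(\gamma w)(y).\tag{2}$$
These operations are equivariant and agree with the original ones modulo $R$. For a non-empty word $p$, their composite satisfies $\hat p(w(y))=\rho(pw)(y)$, so they satisfy $R$. The choice of $\rho$ need not be effective, since it is used only in correctness proofs.

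### 5.1 Every Unsafe Criterion Gives an Undecidable Problem

**Theorem 5.2.** If $S$ is any unsafe criterion, then $\mathrm{Asym}(S)$ is $\Pi^0_1$-hard.

*Proof.* We first find a finite asymmetric $S$-theory $\mathsf G$ and a *neutral* axiom $s=t$ such that $\mathsf G\cup\{s=t\}$ is not asymmetric.

Take an $S$-theory in which some $\pi$ fixes a class $[g]$ but moves an atom of its support. Keep only the finitely many axioms used to derive $\pi\cdot g=g$. Removing axioms can only enlarge the support of $[g]$, so the resulting theory $\mathsf U$ is not asymmetric.

For each axiom $s_j=t_j$ of $\mathsf U$, with frontiers $u_j,v_j$, take new symbols $\mathtt l_j,\mathtt r_j$ of arities $|u_j|,|v_j|$. Add these symbols and a constant $\bot$ to the signature. Let $\mathsf G_0$ have only the axioms
$$\mathtt l_j(u_j)=\mathtt r_j(v_j),$$
where the words are read as argument lists. This is an $S$-theory.

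To see that $\mathsf G_0$ is asymmetric, apply Lemma 2.5 over the empty theory on the empty signature. For a substitution $\theta$, let $\theta_j$ agree with $\theta$ on the variables common to $u_j,v_j$ and send all others to $\bot$. Put
$$\hat{\mathtt l}_j(u_j\theta)=\hat{\mathtt r}_j(v_j\theta)=\mathtt r_j(v_j\theta_j),$$
and leave both operations unchanged on other tuples. This is well defined, because either tuple determines $\theta$ on the common variables. The operations are equivariant and satisfy the axioms. They agree with the original operations modulo $\mathsf G_0$, because $\mathtt l_j(u_j\theta)=\mathtt r_j(v_j\theta')$ is an instance of an axiom whenever $\theta,\theta'$ agree on the common variables.

For a term $t$, let $t^\circ$ result from replacing its $i$-th variable occurrence by $Z_i$. Add to $\mathsf G_0$, one at a time, the neutral axioms
$$\mathtt l_j(Z_1,\dots,Z_{|u_j|})=s_j^\circ,\qquad \mathtt r_j(Z_1,\dots,Z_{|v_j|})=t_j^\circ.$$
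The final theory proves $\mathsf U$, and every model of $\mathsf U$ expands to a model of it. By Lemma 2.4(2), it is not asymmetric. The first addition that destroys asymmetry supplies $\mathsf G$ and $s=t$. The theory $\mathsf G$ is non-trivial, since all extensions of a trivial theory are asymmetric.

Now let a presentation $\langle\Gamma\mid R\rangle$ and non-empty words $w_0,w_1$ be given. Let $\vec Z$ be the common frontier of $s$ and $t$. With new symbols $\mathtt c$ and $\mathtt f$, form $\mathsf T$ from $\mathsf G$, the axioms for $R$, and
$$\mathtt f(w_0(\mathtt c),\vec Z)=s,\qquad \mathtt f(w_1(\mathtt c),\vec Z)=t.$$
All added axioms are neutral, so $\mathsf T$ is a finite $S$-theory.

Suppose $w_0\equiv w_1$. Then $\mathsf T$ proves $s=t$. Every model of $\mathsf G\cup\{s=t\}$ expands to a model of $\mathsf T$: interpret the letters as identities, $\mathtt c$ arbitrarily, and $\mathtt f(x,\vec z)$ as $s(\vec z)$. So $\mathsf T$ is not asymmetric, by Lemma 2.4(2).

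Suppose $w_0\not\equiv w_1$. Then $\rho(w_0)(\mathtt c)$ and $\rho(w_1)(\mathtt c)$ are distinct elements of $B$, fixed by all permutations. Use (2) and
$$\hat{\mathtt f}(x,\vec z)=\begin{cases}s(\vec z)&\text{if }x=\rho(w_0)(\mathtt c),\\ t(\vec z)&\text{if }x=\rho(w_1)(\mathtt c),\\ \mathtt f(x,\vec z)&\text{otherwise}.\end{cases}$$
Lemma 2.5 shows that $\mathsf T$ is asymmetric. Thus $\mathsf T$ is asymmetric iff $w_0\not\equiv w_1$. ∎

### 5.2 Using Erasure

A symmetric term is harmless if it is constant. We will create one symmetric term for each input of a machine, and make that term constant exactly when the machine halts on that input.

Say that a word $p$ *divides* $w$ if $w\equiv pz$ for some word $z$.

**Lemma 5.3.** From a Turing machine $M$ one can compute a finite semigroup presentation and non-empty words $p_1,p_2,d$ with the following property. The machine halts on every input iff every word divisible by both $p_1$ and $p_2$ is divisible by $d$.

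*Proof.* We use Post's encoding of machines [9]. The alphabet has tape symbols, state letters and an end marker $\lhd$. The tape symbols include $\rhd,\mathtt s,\mathtt m$ and the blank $\square$. A deterministic machine gives rules of the forms
$$q\sigma\to\sigma'q',\qquad \tau q\sigma\to q'\tau\sigma',\qquad q\lhd\to q\square\lhd,$$
where $\sigma,\sigma',\tau$ are tape symbols. There are no rules from the final state $\delta$.

From $M$, construct such a machine with the following behaviour on $\rhd\,\mathtt m^nq_0\lhd$. If $M$ halts on $n$, it reaches a word beginning with $\delta$. Otherwise it never enters $\delta$. Add two new state letters $\alpha,\beta$ and the rules
$$\alpha\mathtt s\to\mathtt m\alpha,\qquad \alpha\lhd\to q_0\lhd,\qquad \beta\mathtt s\to\mathtt m\beta,\qquad \beta\lhd\to q_0\lhd.$$
Let $R$ consist of all these rules, read as equations. Put
$$p_1=\rhd\alpha,\qquad p_2=\rhd\beta,\qquad d=\delta,\qquad k_n=\rhd\,\alpha\,\mathtt s^n\lhd.$$

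Cut a word into segments after each $\lhd$. Every rule, in either direction, acts within one segment and preserves its number of state letters. Hence equivalent words have equivalent first segments.

*The words divisible by both $p_1$ and $p_2$ are exactly those equivalent to some $k_nz$.* One inclusion follows from
$$k_n\equiv\rhd\,\mathtt m^nq_0\lhd\equiv\rhd\,\beta\,\mathtt s^n\lhd.$$
For the other, follow the first state letter along a derivation from $p_1z_1$ to $p_2z_2$. It first ceases to be $\alpha$ through the rule $\alpha\lhd\to q_0\lhd$. The first segment therefore ends in $\lhd$ and has exactly one state letter. Initially it is $\rhd\alpha y\lhd$ for some tape word $y$. All earlier steps in this segment use $\alpha\mathtt s\leftrightarrow\mathtt m\alpha$. So the segment always has the form $\rhd\,\mathtt m^j\alpha y'\lhd$ with $y=\mathtt s^jy'$. Since $y'$ becomes empty, $y=\mathtt s^n$ for some $n$.

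*The word $k_nz$ is divisible by $d$ iff $M$ halts on $n$.* Halting gives divisibility by construction. Conversely, divisibility makes $k_n$ equivalent to a word $\delta z'$ with one state letter. A word with one state letter has at most one successor under $\to$. Two equivalent such words therefore have a common descendant. Since $\delta z'$ has no successor, $k_n\to^*\delta z'$. Hence $M$ halts on $n$.

The two statements together prove the lemma. ∎

**Theorem 5.4.** If $S$ is a degenerate unsafe criterion, then $\mathrm{Asym}(S)$ is $\Pi^0_2$-complete. Hardness holds already for extensions of the fixed theory $\mathsf G_S$ by new symbols and neutral axioms.

*Proof.* The upper bound is Lemma 5.1. Since $S$ is unsafe, $S\not\subseteq\mathsf{Lin}$, so Lemma 4.3 supplies $\mathsf G_S$.

Given $M$, take the presentation from Lemma 5.3 and new binary symbols $\mathtt f,\mathtt h$. Let $\mathsf T_M$ consist of $\mathsf G_S$, the axioms for $R$, and the neutral axioms
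$$\begin{aligned}
\mathtt f(p_1(X),Y)&=\mathtt h(p_1(X),Y),&&\text{(A)}\\
\mathtt f(p_2(X),Y)&=\mathtt h(p_2(X),\mathtt i(Y)),&&\text{(B)}\\
\mathtt f(d(X),Y)&=\mathtt h(d(X),\mathtt e(Y)),&&\text{(C)}\\
\mathtt h(d(X),Y)&=\mathtt h(d(X),\mathtt e(Y)).&&\text{(D)}
\end{aligned}$$
We show that $\mathsf T_M$ is asymmetric iff $M$ halts on every input.

Let $B=F_{\mathsf G_S^\Delta}(\mathbb A)$, where $\Delta=\Gamma\cup\{\mathtt f,\mathtt h\}$, and interpret the letters by (2). Using the unique decomposition $w(y)$, let $P_1,P_2,D\subseteq B$ be the sets of elements whose word $w$ is divisible by $p_1,p_2,d$, respectively. These sets are equivariant and contain the ranges of $\hat p_1,\hat p_2,\hat d$. Their elements are equal modulo $\mathsf T_M$ to elements of the forms $p_1(x),p_2(x),d(x)$, respectively.

*Suppose $M$ halts on every input.* Then $P_1\cap P_2\subseteq D$. Define
$$\hat{\mathtt h}(x,y)=\begin{cases}\mathtt h(x,1)&\text{if }x\in D,\\ \mathtt h(x,y)&\text{otherwise},\end{cases}$$
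$$\hat{\mathtt f}(x,y)=\begin{cases}\hat{\mathtt h}(x,y)&\text{if }x\in P_1\cup D,\\ \hat{\mathtt h}(x,\mathtt i(y))&\text{if }x\in P_2\setminus(P_1\cup D),\\ \mathtt f(x,y)&\text{otherwise}.\end{cases}$$
These operations are equivariant. By (A)–(D) and $\mathtt e(Y)=1$, they agree with $\mathtt h,\mathtt f$ modulo $\mathsf T_M$.

They satisfy (A), (C) and (D) directly. For (B), let $x\in P_2$. If $x\notin P_1\cup D$, the equation holds by definition. Otherwise $x\in D$, and both sides equal $\mathtt h(x,1)$. Lemma 2.5 shows that $\mathsf T_M$ is asymmetric.

*Suppose $M$ fails to halt on some input.* Choose a word $w$ divisible by $p_1$ and $p_2$ but not by $d$. By (A) and (B), $\mathsf T_M$ proves
$$\mathtt h(w(1),Z)=\mathtt f(w(1),Z)=\mathtt h(w(1),\mathtt i(Z)).$$
By (1), the term $t(X,Y)=\mathtt h(w(1),X\,\mathtt i(Y))$ therefore satisfies $t(X,Y)=t(Y,X)$.

It remains to find a model in which $t$ is non-constant. Since $\mathtt i$ is an involution, we can choose $\mu:B\to B$ with $\mu(y)=\mu(\mathtt i(y))\in\{y,\mathtt i(y)\}$. Change the definition of $\hat{\mathtt h}$ by setting
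$$\hat{\mathtt h}(x,y)=\mathtt h(x,\mu(y))\qquad\text{for }x\in(P_1\cap P_2)\setminus D.$$
Define $\hat{\mathtt f}$ from $\hat{\mathtt h}$ as before. The only new case in checking the axioms is (B) on this set, where it follows from $\mu(y)=\mu(\mathtt i(y))$. We obtain an ordinary model of $\mathsf T_M$; equivariance is not needed here.

In this model, $w(1)$ has the value $x=\rho(w)(1)$, which lies in $(P_1\cap P_2)\setminus D$. Thus $t(a,b)$ and $t(c,b)$ have the values $\mathtt h(x,\mu(a\,\mathtt i(b)))$ and $\mathtt h(x,\mu(c\,\mathtt i(b)))$. They differ by Lemma 2.3(1), since
$$\{a\,\mathtt i(b),\ b\,\mathtt i(a)\}\cap\{c\,\mathtt i(b),\ b\,\mathtt i(c)\}=\emptyset.$$
By Lemma 2.4(1), $\mathsf T_M$ is not asymmetric. ∎

**Theorem 5.5 (Trichotomy).** For an order criterion $S$, exactly one of the following holds.

1. $S$ is contained in $\mathsf{First}$, $\mathsf{Last}$ or $\mathsf{Lin}$, and every $S$-theory has a strong ground algebra.
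2. $S$ is regular and unsafe, and $\mathrm{Asym}(S)$ is $\Pi^0_1$-complete.
3. $S$ contains an erasing shape and is unsafe, and $\mathrm{Asym}(S)$ is $\Pi^0_2$-complete.

*Proof.* By Lemmas 2.3 and 5.1 and Theorems 4.4, 5.2 and 5.4, it suffices to show that an order criterion with an erasing shape is degenerate. Suppose $X$ occurs $k\geq1$ times on one side and not on the other. Then $\mathsf{Mon}(S)\vdash X^k=1$. If $k\geq2$, inserting a middle occurrence gives another shape in $S$, so also $\mathsf{Mon}(S)\vdash X^{k+1}=1$. In either case $\mathsf{Mon}(S)\vdash X=1$. ∎

## 6 Discussion, Applications and Future Work

### 6.1 The Scope of Strong Axioms

The classification gives an exact repair of the criterion in [2]. Repetition and erasure can each be allowed, but not together.

**Corollary 6.1.** A criterion consisting of shapes of strong axioms is safe iff all its shapes are linear or all are regular.

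*Proof.* A linear strong axiom has its shape in $\mathsf{Lin}$. In a regular strong axiom, the occurrences of each variable form a block, and the blocks have the same order on both sides. Its shape is therefore in $\mathsf{First}$. A criterion with both a non-linear shape and an erasing shape is contained in none of the three safe criteria. Erasing shapes are unbalanced, so Theorem 4.4 applies. ∎

The regular part can also be enlarged. The law $X*(Y+Z)=X*Y+X*Z$ has shape $(XYZ,XYXZ)\in\mathsf{First}$. So any combination of left distributivity, associativity, homomorphism and idempotency axioms has a strong ground algebra, even when the axioms share symbols. Right distributivity lies in $\mathsf{Last}$. By Theorem 4.4, no safe criterion accepts both distributive laws.

**Corollary 6.2.** Deciding whether a finite theory of strong axioms has a strong ground algebra is $\Pi^0_2$-complete. This holds even when there are just two non-neutral axioms, which are fixed and have shapes $(XX,X)$ and $(XY,X)$.

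*Proof.* Apply Theorem 5.4 to the criterion consisting of these two shapes and the neutral ones. In Lemma 4.3, take $S_0=\{(XY,X)\}$. ∎

This rules out more than tests on individual axioms. Every recursively enumerable class of finite asymmetric theories misses some finite asymmetric theory of strong axioms, together with all its equivalent finite axiomatisations over the same signature. Otherwise the problem in Corollary 6.2 would be recursively enumerable, because equivalence of finite theories is. Replacing $(XX,X)$ by $(XY,YX)$ in the proof also gives $\Pi^0_2$-completeness for finite theories with linear axioms.

### 6.2 Completeness on Ground Equations

Call $\mathsf T$ *ground complete* if the calculus of [2, Figure 1] derives every ground equation valid in all strong nominal models of $\mathsf T$.

**Corollary 6.3.** A theory is ground complete iff it is asymmetric. Hence ground completeness is $\Pi^0_2$-complete for finite theories of strong axioms.

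*Proof.* If $\mathsf T$ is asymmetric, then $\overline{\mathbb F}(\mathsf T,\Sigma)$ is a strong nominal model satisfying exactly the derivable ground equations.

Otherwise, some $\pi$ fixes a class $[g]$ and moves an atom $a\in\mathrm{supp}([g])$. In every strong nominal model, $\pi$ fixes the value of $g$, so $a$ is fresh for that value. For an atom $c$ not occurring in $g$, the equation $(a\ c)\cdot g=g$ therefore holds in all strong nominal models. It is not derivable, since $a\in\mathrm{supp}([g])$ and $F_{\mathsf T}(\mathbb A)$ embeds in the ground algebra. ∎

### 6.3 Criteria That Count Occurrences

We leave two questions open. Neither concerns order criteria.

First, suppose all shapes in $S$ are balanced. Lemma 4.2 reduces safety to asymmetry of $\mathsf{Mon}(S)$, but we do not know whether safety then forces $S\subseteq\mathsf{First}$ or $S\subseteq\mathsf{Last}$.

Second, suppose $S$ contains an erasing shape but is not degenerate. We have shown that $S$ is unsafe, and that $\mathrm{Asym}(S)$ is $\Pi^0_1$-hard and lies in $\Pi^0_2$. We have not determined its exact degree.

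## 7 Conclusion

For first-order axioms, an order criterion guarantees a strong ground algebra exactly when it is contained in $\mathsf{First}$, $\mathsf{Last}$ or $\mathsf{Lin}$. For every other order criterion, identifying the accepted finite theories with a strong ground algebra is undecidable. Strong axioms that include both idempotency and projections give a $\Pi^0_2$-complete problem, which is as hard as the problem for arbitrary finite first-order equational theories.
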